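\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[margin=3cm]{geometry}

\title{On Strict Improvement of Conditional Selective Inference\\ and Data Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
Goeman and Solari observed that every conditional selective inference method is matched by an unconditional method that rejects at least as much. We study when it is possible to reject strictly more, and give a general construction based on rerunning the method given a sufficient statistic. For the false discovery rate, a strict improvement with exactly the same error rate exists in any model, unless some hypothesis belongs to the rejected sets of all reruns that reject anything. Under completeness this condition is necessary and sufficient. We use it to settle the conjecture that data splitting is inadmissible for false discovery rate control. The conjecture is false in general, and in the Gaussian model we determine exactly for which selection rules it holds, for procedures that respond to overwhelming evidence. The gain can be large: with $m$ equally strong signals and a fraction $\gamma$ of the data used for selection, a bounded number of discoveries grows to $m^{1-\gamma+o(1)}$. This exponent is optimal among methods with the same false discovery rate.
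\end{abstract}

\section{Introduction}

An analyst who chooses hypotheses after looking at the data must account for that choice when testing them. One way to do so is to condition on the choice. Data splitting \citep{cox} is the oldest method of this kind. Data carving \citep{fithian}, the polyhedral method \citep{lee} and randomized selection \citep{tian} are more recent.

\citet{gs} proposed to judge such methods by their final rejections only. Their main result, Observation~1, is that a conditional selective method can always be replaced by an unconditional method on the whole universe of hypotheses without losing a rejection.\footnote{We follow the numbering of the arXiv version.} The replacement may be the original method itself. Their Propositions~1--4 give sufficient conditions for a strict gain. For the false discovery rate (FDR), these conditions require an empty selection, or a worst-case error rate below the nominal level. They left open how to construct improvements in general, and conjectured that data splitting with a finite selection from an infinite universe is always inadmissible for FDR control.

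Much has been learned since about uniform improvements. \citet{xu} showed that every FDR-controlling method is an instance of closed testing with $e$-values. This has led to improvements of the method of \citet{bh} by \citet{goeman26}, and to the anchoring and recertification techniques of \citet{ramdas26} and \citet{bai}, which spend error budget that a method leaves unused. \citet{sun} found complete classes for methods whose inputs are arbitrarily dependent $e$-values. These results do not decide whether an arbitrary conditional method, which may exhaust its level, can be strictly improved. Methods that aggregate repeated runs \citep{meinshausen, dai, ren} do not decide this either, since they can lose rejections made by a single run. The inadmissibility theorem of \citet{fithian} for data splitting compares power functions of single tests, not rejected sets.

In this paper we prove a strict version of Observation~1. The main finding is that FDR can be held exactly fixed, under every distribution, while the rejected set grows. We identify the only obstacle to this, which we call a gatekeeper. We then resolve the conjecture on data splitting, show that the corresponding result for the familywise error rate (FWER) needs an extra assumption, and find the size of the gain when winners are selected.

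\section{Uniform improvements: basics}

The data follow a distribution $\Pp$ in a model $M$. The universe $U$ is a nonempty countable set of hypotheses, of which $T_\Pp\subseteq U$ are true. All selected and rejected sets are finite, and procedures may use ancillary randomization. We fix $0<\alpha<1$.

Rejecting $A$ when $T$ is the set of true hypotheses gives an error $e_T(A)\in[0,1]$. It depends on $T$ only through $A\cap T$, and vanishes if $A\cap T=\emptyset$. FWER corresponds to $e_T(A)=1\{A\cap T\neq\emptyset\}$. FDR corresponds to the false discovery proportion
\begin{equation}\label{eq:w}
f_T(A)=\sum_{i\in T}w_i(A),\qquad w(A)=\frac{\one_A}{|A|\vee 1},
\end{equation}
where $\one_A$ is the indicator vector of $A$. Averages of $w$ over repeated runs are the inclusion rates of \citet{dai}, and are closely related to the $e$-values of \citet{ren}.

A \emph{conditional selective procedure} $U\to S\to R$ has $R\subseteq S$ and $\E_\Pp[e_{T_\Pp}(R)\mid S]\le\alpha$ for all $\Pp\in M$. A \emph{strict improvement} is a procedure $R'$ such that $R'\supseteq R$ surely, $\E_\Pp[e_{T_\Pp}(R')]\le\alpha$ for all $\Pp$, and $\Pp(R'\ne R)>0$ for some $\Pp$. As in \citet{gs}, $R$ is \emph{inadmissible} if it has a strict improvement. It is inadmissible \emph{as a conditional procedure} if the improvement can be taken valid given $S$, and \emph{as a selective procedure} if it can be taken inside $S$.

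\section{A replication perspective and main result}

Let $Z$ be a sufficient statistic, so that the conditional law of the data given $Z=z$ has a version that is free of $\Pp$. With exchangeable subjects, $Z$ can always be the unordered sample. Drawing from the conditional law then just means splitting the subjects anew.

Given $Z=z$, the possible selections and the possible nonempty rejected sets are
\[
\mathcal S(z)=\{s:\Pp(S=s\mid Z=z)>0\},\qquad
\mathcal R(z)=\{A\ne\emptyset:\Pp(R=A\mid Z=z)>0\}.
\]
Borrowing a term from hierarchical testing, we call the elements of
\[
G(z)=\{i\in U: i\in A\text{ for all }A\in\mathcal R(z)\}
\]
the \emph{gatekeepers} at $z$. Given $Z=z$, nothing is rejected unless every gatekeeper is.

We say that $Z$ is \emph{complete} if the following holds for $T=U$ and for every $T=U\setminus\{i\}$: a bounded function of $Z$ with mean zero under all $\Pp$ with $T_\Pp=T$ vanishes almost surely under all $\Pp\in M$. For example, the natural statistic of a full-rank exponential family with natural parameter $\theta\in\mathbb R^n$ is complete for the hypotheses $\theta_i\le0$, since each orthant has nonempty interior.

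\begin{theorem}\label{thm:main}
Let $U\to S\to R$ be a conditional selective procedure, and let $Z$ be sufficient.
\begin{enumerate}
\item[(a)] For FDR control, $R$ has a strict improvement with the same FDR under every $\Pp\in M$ if
\begin{equation}\label{eq:gate}
\Pp(G(Z)=\emptyset)>0\quad\text{for some }\Pp\in M.
\end{equation}
If $Z$ is complete, such an improvement exists only if (\ref{eq:gate}) holds.
\item[(b)] More generally, $R$ is inadmissible for FDR control if, with positive probability under some $\Pp$, $\mathcal R(Z)$ has a member other than $U$ and $\{i\}\in\mathcal S(Z)$ for every $i\in G(Z)$.
\item[(c)] For FWER control, $R$ is inadmissible if, with positive probability under some $\Pp$, $R\ne U$ and $R$ contains a member of $\mathcal S(Z)$.
\end{enumerate}
\end{theorem}

Part (a) requires no unused error budget. Its proof does not use conditional validity, so it applies to any FDR-controlling procedure. Part (c) weakens the condition for inadmissibility in Proposition~4 of \citet{gs}. There $R$ must equal the set that was selected; here it need only contain a set that could have been selected.

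We prove the theorem in Section~\ref{sec:cond}, using one construction for all error rates. Put $(S_1,R_1)=(S,R)$, and obtain $(S_b,R_b)$, $b=2,\dots,B$, by rerunning the procedure on independent draws of the data given $Z$. We call the list of these $B$ pairs the \emph{table}. Its rows are exchangeable under every $\Pp$.

An \emph{enlargement} of a fixed table assigns to each row a random finite set $R_b'\supseteq R_b$. It is \emph{proper} if some row changes with positive probability. It is \emph{affordable} if
\begin{equation}\label{eq:afford}
\sum_{b=1}^B\big\{\E[e_T(R_b')]-e_T(R_b)\big\}\le\alpha\,\big|\{b:S_b\cap T=\emptyset\}\big|
\qquad\text{for all }T\subseteq U,
\end{equation}
and \emph{neutral} if the left-hand side is zero for all $T$. The expectation is over the randomness of the enlargement only. Leaving all rows unchanged is neutral. Once finitely many candidate sets are fixed, (\ref{eq:afford}) is a finite system of linear inequalities that does not involve the model.

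\begin{lemma}\label{lem:recipe}
Choose an affordable enlargement for every possible table with $B$ rows. Permute the rows of the observed table uniformly at random, enlarge the permuted table, and let $R'$ be the set assigned to the original first row. Then $R'\supseteq R$, and $R'$ controls the error rate unconditionally. It is a strict improvement if the chosen enlargement is proper with positive probability under some $\Pp$. If all chosen enlargements are neutral, $R'$ and $R$ have the same error rate under every $\Pp$.
\end{lemma}

\begin{proof}
Fix $\Pp$ and write $T=T_\Pp$. By exchangeability, the permuted table has the law of the original table and is independent of the permutation. Given the permuted table, the position of the original first row is therefore uniform. This gives the claim on strictness. It also shows that $\E_\Pp[e_T(R')-e_T(R)]$ is $1/B$ times the expectation of the left-hand side of (\ref{eq:afford}). This difference is zero in the neutral case, and at most $\alpha\Pp(S\cap T=\emptyset)$ in general. Finally, $R\subseteq S$ and conditional validity give $\E_\Pp[e_T(R)]\le\alpha\Pp(S\cap T\ne\emptyset)$.
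\end{proof}

The budget in (\ref{eq:afford}) comes from Proposition~1 of \citet{gs}, and Lemma~\ref{lem:recipe} can be read as a form of recertification with randomized actions \citep{bai}. The new question is when (\ref{eq:afford}) has a proper solution, in particular when the budget is zero.

\section{First example: merging disjoint runs}\label{sec:merge}

For FDR there is a simple neutral enlargement. Call row $b$ \emph{isolated} if $R_b$ is nonempty and disjoint from $R_c$ for all $c\ne b$. Let $V$ be standard uniform. Leave the other rows unchanged, and for isolated $b$ put
\begin{equation}\label{eq:merge}
R_b'=\bigcup\big\{R_c: c\text{ isolated},\ V|R_c|\le|R_b|\big\}.
\end{equation}
This rule treats the rows symmetrically, so the permutation in Lemma~\ref{lem:recipe} can be omitted.

\begin{lemma}\label{lem:merge}
The enlargement (\ref{eq:merge}) is neutral for FDR.
\end{lemma}

\begin{proof}
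All sums run over isolated rows. Let $L(t)$ be the union of the isolated $R_c$ with $t\le1/|R_c|$, so that $R_b'=L(V/|R_b|)$. By disjointness, $|L(t)|=\sum_b|R_b|\,1\{t\le1/|R_b|\}$. Hence
\[
\sum_b\E[w(R_b')]=\sum_b|R_b|\int_0^{1/|R_b|}w(L(t))\,dt
=\int_0^1\one_{L(t)}\,dt=\sum_b w(R_b).
\]
Neutrality follows from (\ref{eq:w}).
\end{proof}

With $B=2$ the rule is as follows. Run the procedure again, obtaining $R_2$. If $R$ and $R_2$ are nonempty and disjoint, report $R\cup R_2$ with probability $\min(1,|R|/|R_2|)$; otherwise report $R$. The acceptance probability balances the two directions, as in \citet{metropolis}. The uniform threshold in (\ref{eq:merge}) resembles that of \citet{xuramdas}.

This already gives a nonparametric result. Suppose the data consist of two independent, identically distributed halves, and $2k\le|U|<\infty$. Select the $k$ hypotheses with the largest first-half statistics. Test them by any valid procedure that rejects something when all their second-half statistics exceed a constant $c$. Swapping the halves gives an exchangeable second row, which is all that Lemma~\ref{lem:recipe} uses. Suppose the vector of statistics has full support under some $\Pp$. Then, with positive probability, all statistics exceed $c$ and the two selections are disjoint. The procedure is therefore inadmissible for FDR control.

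\section{Conditions for (in)admissibility}\label{sec:cond}

Disjointness is more than we need. The next proposition determines exactly which tables can be enlarged.

\begin{proposition}\label{prop:table}
Fix a table, and let $K=\{i:S_b=\{i\}\text{ for some }b\}$.
\begin{enumerate}
\item[(a)] For FDR, a proper neutral enlargement exists if some $R_b$ is nonempty and the nonempty $R_b$ have no common element.
\item[(b)] For FDR, a proper affordable enlargement exists if some $R_b$ is neither $\emptyset$ nor $U$, and every common element of the nonempty $R_b$ lies in $K$.
\item[(c)] For FWER, a proper affordable enlargement exists if $S_c\subseteq R_b\ne U$ for some $b,c$.
\end{enumerate}
If no $S_b$ is empty, each of these conditions is also necessary.
\end{proposition}

\begin{proof}
Let $W=\bigcup_bR_b$. For $A\ne\emptyset$ and $j\notin A$ we have
\begin{equation}\label{eq:move}
(|A|+1)\big\{w(A\cup\{j\})-w(A)\big\}=\one_{\{j\}}-w(A).
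\end{equation}

(a) For each $j\in W$, choose a row whose rejected set $A_j$ is nonempty and does not contain $j$. The matrix $Q_{ji}=w_i(A_j)$, $i,j\in W$, is stochastic, so $\nu Q=\nu$ for some probability vector $\nu$. Put $\varepsilon=\alpha/|W|$. Add $j$ to its chosen row with probability $\varepsilon\nu_j(|A_j|+1)$, taking additions to the same row to be mutually exclusive. This is possible because $|A_j|+1\le|W|$, and the enlargement is proper. By (\ref{eq:move}), the expected change in $\sum_bw(R_b)$ is $\varepsilon\Delta$, where
\[
\Delta=\sum_j\nu_j\big\{\one_{\{j\}}-w(A_j)\big\}.
\]
Here $\Delta=\nu-\nu Q=0$, so the enlargement is neutral.

(b) If $T\not\supseteq K$, the right-hand side of (\ref{eq:afford}) is at least $\alpha$. It suffices, therefore, to make the left-hand side at most $\alpha$ for all $T$, and at most $0$ for $T\supseteq K$. If $W\subseteq K$, add a new hypothesis, with probability $\alpha$, to one row with $\emptyset\ne R_b\ne U$. This works because $f_T(R_b)=1$ for $T\supseteq K$.

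Otherwise, repeat the construction in (a) with $Q$ and $\nu$ indexed by $W\setminus K$. Now $Q$ is substochastic, and the Perron--Frobenius theorem gives a probability vector with $\nu Q=\lambda\nu$ for some $\lambda\in[0,1]$. Thus $\Delta_i\ge0$ for all $i\notin K$. The entries of $\Delta$ sum to zero, so $\sum_{i\in T}\Delta_i\le0$ for $T\supseteq K$. For every $T$ we have $\varepsilon\sum_{i\in T}\Delta_i\le\varepsilon\le\alpha$.

(c) Add a new hypothesis to row $b$ with probability $\alpha$. If $T$ meets $R_b$, the error does not change. If not, it increases by at most $\alpha$ in expectation, while $S_c\cap T=\emptyset$.

For necessity in (a) and (b), taking $T=U$ shows that empty rows cannot be enlarged. A proper enlargement thus needs a row with $\emptyset\ne R_b\ne U$. Let $i$ be common to all nonempty rows, and take $T=U\setminus\{i\}$. On sets containing $i$ we have $f_T(A)=1-1/|A|$, which is strictly increasing in $A$. The left-hand side of (\ref{eq:afford}) is then positive for a proper enlargement. This rules out neutrality, and affordability forces $i\in K$. For necessity in (c), suppose row $b$ can change and take $T=U\setminus R_b$. The left-hand side is positive, so some $S_c$ is contained in $R_b$.
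\end{proof}

In words, adding $j$ to $A$ moves weight from the members of $A$ to $j$. FDR is unchanged if these transfers form a circulation. A gatekeeper loses weight in every transfer and can never regain it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $G(z)=\emptyset$. Take $A\in\mathcal R(z)$ and, for each $j\in A$, a member of $\mathcal R(z)$ that omits $j$. This gives a finite table that has positive probability given $Z=z$ and meets the condition of Proposition~\ref{prop:table}(a). Under the condition of (b), start from $A\ne U$, and for each gatekeeper $j$ use a row with selection $\{j\}$ instead. Under the condition of (c), two rows suffice. There are only countably many finite tables, so in each case some qualifying table has positive probability under some $\Pp$. Take $B$ to be its number of rows. Enlarge qualifying tables as in Proposition~\ref{prop:table}, leave the others unchanged, and apply Lemma~\ref{lem:recipe}.

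For the converse in (a), let $R'\supseteq R$ have the same FDR as $R$. When $T_\Pp=U$, the function $\Pp(R=\emptyset\ne R'\mid Z)$ has mean zero. By completeness, $R'$ and $R$ are empty together, almost surely under every $\Pp$. For $T=U\setminus\{i\}$ we have $f_T(A)=1\{A\ne\emptyset\}-w_i(A)$, so completeness also gives
\[
\E[w_i(R)-w_i(R')\mid Z]=0\quad\text{almost surely}.
\]
On the event $i\in G(Z)$, the integrand is almost surely $0$ if $R=\emptyset$ and $1/|R|-1/|R'|\ge0$ otherwise. Hence $R'=R$ almost surely on this event. If (\ref{eq:gate}) fails, the union of these countably many events has probability one under every $\Pp$.
\end{proof}

\begin{corollary}
If $U$ is finite, every procedure $R$ is contained in a procedure $R'$ that has the same FDR under every $\Pp$ and has a gatekeeper at every $z$.
\end{corollary}

\begin{proof}
For each $z$, maximize $\E[|R'|\mid z]$ over conditional laws of $(R,R')$ with the given first marginal, $R\subseteq R'$, and $\E[w(R')\mid z]=\E[w(R)\mid z]$. This is a feasible, bounded linear program in which only the right-hand side depends on $z$. Taking the first optimal basic solution in a fixed order gives a measurable choice. Draw $R'$ given $(Z,R)$ accordingly. If $R'$ had no gatekeeper at $z$, the additions in Proposition~\ref{prop:table}(a), applied with small enough masses, would preserve the constraints and increase the objective.
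\end{proof}

\section{Data splitting}

We now turn to the conjecture. For $0<\gamma<1$, let the two parts of the data be independent vectors
\[
X'\sim\mathcal N(\theta,\Sigma/\gamma),\qquad X''\sim\mathcal N(\theta,\Sigma/(1-\gamma)),
\]
and test $H_i\colon\theta_i\le0$ for $i\in U$. We allow two cases. In the first, $2\le|U|<\infty$, $\theta\in\mathbb R^U$, and $\Sigma$ is a known nonsingular correlation matrix. In the second, $U$ is infinite, $\theta\in\ell^2$, and $\Sigma=I$. In both cases all distributions in the model have the same null sets, so we need not specify $\theta$ when speaking of positive probability.

A data-splitting procedure has $S=S(X')$ and $R=R(X',X'')\subseteq S$, and controls its error rate given $S$. A set $s$ is \emph{selectable} if $\Pp(S=s)>0$. We call the procedure \emph{responsive} if there is a finite measurable $c(X')$ such that $R\ne\emptyset$ whenever $S\ne\emptyset$ and $X_j''\ge c(X')$ for all $j\in S$. This only asks for some rejection when all selected $p$-values are small enough.

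\begin{theorem}\label{thm:split}
Fix a selection rule $S$, and consider data-splitting procedures on $S$ that control FDR at level $\alpha<1/2$.
\begin{enumerate}
\item[(a)] All responsive procedures are inadmissible if and only if $\Pp(|S|\le1)>0$ or no hypothesis is selected with probability one.
\item[(b)] All responsive procedures are inadmissible as conditional procedures if and only if $\Pp(|S|\le1)>0$.
\item[(c)] If two disjoint nonempty sets are selectable, every procedure that uses $X''$ only through $(X_j'')_{j\in S}$ is inadmissible, whether responsive or not.
\end{enumerate}
\end{theorem}

We use the sufficient statistic $Z=\gamma X'+(1-\gamma)X''$. The vector $D=X'-Z$ is independent of $Z$, with law $\mathcal N(0,(1-\gamma)\Sigma/\gamma)$. Thus $X'$ is distributed as $z+D$ given $Z=z$.

\begin{lemma}\label{lem:pos}
If $\Pp(X'\in C)>0$, then $\{z:\Pp(z+D\in C)>0\}$ is invariant under changes of finitely many coordinates, and contains $Z$ almost surely.
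\end{lemma}

\begin{proof}
Changing finitely many coordinates of $z$ replaces the law of $z+D$ by an equivalent one, which gives the invariance. The set contains $Z$ with positive probability, since $\Pp(X'\in C)>0$. For finite $U$ it is therefore all of $\mathbb R^U$. For infinite $U$ it defines a tail event of the independent coordinates of $Z$, and Kolmogorov's zero--one law applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
\emph{Small selections.} If $\emptyset$ is selectable, reject a fixed hypothesis with probability $\alpha$ when $S=\emptyset$. If $\{i\}$ is selectable, responsiveness gives $\Pp(R=S=\{i\})>0$. On that event, add another hypothesis with probability $\alpha$. If $H_i$ is true, this does not increase the false discovery proportion. If $H_i$ is false, the FDR given $S=\{i\}$ is at most $\alpha$. Both improvements are conditional, which proves sufficiency in (b).

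\emph{No hypothesis is always selected.} By the previous step we may assume that $S\ne\emptyset$ almost surely. Take a selectable set and, for each of its elements, a selectable set that omits it. This gives nonempty selectable sets $s_1,\dots,s_r$ with empty intersection. For a large enough constant $h$, each event
\[
C_l=\{S=s_l,\ c(X')\le h,\ X_j'\le h\text{ for all }j\in s_l\}
\]
has positive probability. By Lemma~\ref{lem:pos}, $\Pp(C_l\mid Z)>0$ almost surely. With positive probability, $Z_j\ge h$ for all $j\in\bigcup_ls_l$. In that case $C_l$ implies $X_j''=(Z_j-\gamma X_j')/(1-\gamma)\ge h$ for $j\in s_l$, and so $\emptyset\ne R\subseteq s_l$. Then $\mathcal R(Z)$ contains a subset of every $s_l$, so $G(Z)=\emptyset$. Theorem~\ref{thm:main}(a) completes the proof of sufficiency in (a).

\emph{An admissible procedure.} Suppose $|S|\ge2$ almost surely. Write $Y=\sqrt{1-\gamma}\,X''=\tau+N$, with $\tau=\sqrt{1-\gamma}\,\theta$ and $N\sim\mathcal N(0,\Sigma)$. Let $\Phi$ be the standard normal distribution function and $c_\alpha=\Phi^{-1}(1-\alpha)$. Choose $a$ with $2\Phi(a)-1>2\alpha$, and $\mu>0$ with $\mu+\Phi^{-1}(2\alpha)-2a>c_\alpha$. For each selectable $s$, fix distinct $i=i(s)$ and $j=j(s)$ in $s$, and put
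\[
q(t,c)=\Pp(|N_i-t|\le a,\ N_j>c).
\]
Since $|q(t,c)-q(t,c')|\le|\Phi(c)-\Phi(c')|$, the function $c\mapsto\sup_tq(t,c)$ is continuous. Its limits are $2\Phi(a)-1$ and $0$, so it equals $2\alpha$ at some $c_s$. The supremum is attained at some $t_s$, because $q(\cdot,c_s)$ is continuous and vanishes at infinity. From $2\alpha\le\Phi(t_s+a)$ we get $\mu+t_s-a>c_\alpha$.

When $S=s$, reject $H_i$ if $Y_i>c_\alpha$. Reject $H_j$ if $|Y_i-\mu-t_s|\le a$ and $Y_j>c_s$, in which case $H_i$ is rejected too. Reject nothing else. This procedure is responsive. If $H_i$ is true, its FDR given $X'$ is at most $\Pp(Y_i>c_\alpha)\le\alpha$, with equality at $\tau=0$. If $H_i$ is false and $H_j$ is true, its FDR given $X'$ is
\[
\tfrac12q(t_s+\mu-\tau_i,\ c_s-\tau_j)\le\alpha,
\]
with equality at $\tau=\mu\one_{\{i\}}$. If both are false, it makes no errors.

Let $R'\supseteq R$ be valid given $S$. Equality at $\tau=0$ forces $R'=\emptyset$ almost surely on $\{R=\emptyset\}$, and this then holds for all $\theta$. At $\tau=\mu\one_{\{i(s)\}}$, a set $A$ containing $i(s)$ has false discovery proportion $1-1/|A|$. Equality at this point therefore forces $R'=R$ almost surely on $\{S=s\}$. This proves necessity in (b). If a hypothesis $g$ is selected with probability one, take $i(s)=g$ for all $s$. The unconditional FDR is then $\alpha$ at $\tau=0$ and at $\tau=\mu\one_{\{g\}}$, and the same argument applies to every unconditionally valid $R'$. This proves necessity in (a).

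\emph{Disjoint selections.} Let $s$ be either of the two sets in (c). If $R=\emptyset$ almost surely on $\{S=s\}$, rejecting $s$ there with probability $\alpha$ is a strict improvement. Otherwise, for $y\in\mathbb R^s$, let $C_y$ be the set of values $x$ of $X'$ that select $s$ and give $R\ne\emptyset$ when $X_s''=(y-\gamma x_s)/(1-\gamma)$. Since $Z_s$ has a density given $X'$, the set $J_s=\{y:\Pp(X'\in C_y)>0\}$ has positive Lebesgue measure.

For $y\in J_s$, Lemma~\ref{lem:pos} gives $\Pp(z+D\in C_y)>0$ for almost every $z_{U\setminus s}$ and every $z_s$, in particular for $z_s=y$. The law of $Z$ is equivalent to the product of the laws of $Z_s$ and $Z_{U\setminus s}$. By Fubini's theorem, $\mathcal R(Z)$ contains a subset of $s$ almost surely on $\{Z_s\in J_s\}$. For two disjoint sets these events involve different coordinates, so they occur together with positive probability. Then $G(Z)=\emptyset$, and Theorem~\ref{thm:main}(a) applies.
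\end{proof}

The conjecture is thus false as stated. For a counterexample, let $U=\{1,2,\dots\}$ and $S=\{1,J(X')\}$, where $J$ takes every value in $\{2,3,\dots\}$. The admissible procedure above is a variant of the fixed-sequence test in Section~5 of \citet{gs}, tuned to exhaust its level at a finite parameter. For responsive procedures, however, the conclusion of the conjecture holds as soon as every hypothesis can be left out of the selection, even in a finite universe.

It may be necessary to give up selection and conditioning together. Suppose there are at least two selectable sets, pairwise disjoint and each of size at least two. The procedure constructed above is admissible as a conditional procedure. It is also admissible as a selective procedure. Indeed, its FDR is $\alpha$ at $\tau=0$ and at each $\tau=\mu\one_{\{i(s)\}}$. At the latter point, enlarging a nonempty $R$ within $S$ raises the false discovery proportion if $S=s$ and leaves it at one otherwise. None of Propositions~1--4 of \citet{gs} can therefore apply. Yet the procedure is inadmissible by Theorem~\ref{thm:split}(a).

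For FWER, Proposition~5 of \citet{gs} asserts that data splitting is inadmissible whenever $U$ is infinite and $S$ is finite. This needs an additional assumption, such as $\Pp(R=S)>0$ or the weaker condition of Theorem~\ref{thm:main}(c).

\begin{proposition}
Let $\Sigma=I$, $\alpha<1/4$ and $|S|=2$ surely. There is a randomized data-splitting procedure on $S$ that is admissible for FWER control, also if $U$ is infinite.
\end{proposition}

\begin{proof}
Use $Y$ and $\tau$ as above, and let $p(t)=\Phi(\mu-t+a)-\Phi(\mu-t-a)$. Choose $a$ such that $p(\mu)=2\sqrt\alpha$, and then $\mu>0$ such that $p(0)=\sqrt\alpha$. If $S=\{i,j\}$ and both $Y_i$ and $Y_j$ lie in $[\mu-a,\mu+a]$, reject one of the two hypotheses, chosen by a fair coin. Otherwise reject nothing.

Given $X'$, the FWER is $p(\tau_i)p(\tau_j)\le p(0)^2=\alpha$ if both hypotheses are true. It is $p(\tau_i)p(\tau_j)/2\le p(\mu)p(0)/2=\alpha$ if exactly one is. The FWER equals $\alpha$ at $\tau=0$, so nothing can be added to $R=\emptyset$. It also equals $\alpha$ at $\tau=\mu\one_{\{i\}}$ for every $i\in U$, whether or not $i$ is selected, so nothing can be added to $R=\{i\}$.
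\end{proof}

\section{Second example: selecting the winners}

A strict improvement may be negligible in size. We now show that the merging rule of Section~\ref{sec:merge} need not be.

Take $\Sigma=I$ and $U=\{1,\dots,n\}$, and let $S$ consist of the indices of the $k$ largest coordinates of $X'$. Let $\theta_j=\mu_m>0$ for $j\in F=\{1,\dots,m\}$, and $\theta_j=0$ otherwise. We let $m\to\infty$, with $n\ge m$ and with $k$ and $\gamma$ fixed. Consider any FDR-controlling data-splitting procedures for which
\begin{equation}\label{eq:strong}
\Pp(R=S\subseteq F)=1-o(1/m).
\end{equation}
By a union bound, this holds for the Bonferroni and Benjamini--Hochberg procedures on $S$ if $\mu_m/\sqrt{\log n}\to\infty$. The original procedure makes at most $k$ discoveries.

\begin{theorem}\label{thm:gain}
Assume (\ref{eq:strong}), and let $0<\varepsilon<1-\gamma$.
\begin{enumerate}
\item[(a)] Let $R'$ be given by (\ref{eq:merge}) with $B=\lceil m^{1-\gamma-\varepsilon}\rceil$. Then $R'\supseteq R$ has the same FDR as $R$ at every parameter in $\mathbb R^n$, and $|R'\cap F|/(kB)\to1$ in probability.
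\item[(b)] Any $R''$ with the same FDR as $R$ at every parameter in $\mathbb R^n$ has $\Pp(|R''|>m^{1-\gamma+\varepsilon})\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\rho=\sqrt\gamma$ and $\ell=\sqrt{2\log m}$, and fix $0<\delta<\min(\rho,\varepsilon/5)$. For $j\in F$, let $\xi_j=Z_j-\mu_m$, and let $N_{bj}$ be the value of $\rho(X_j'-\mu_m)$ in run $b$. Then
\[
N_{bj}=\rho\xi_j+\sqrt{1-\gamma}\,\eta_{bj},
\]
where all $\xi_j$ and $\eta_{bj}$ are independent standard normal. Let $A_b$ index the $k$ largest $N_{bj}$, $j\in F$. The following events have probability tending to one:
\begin{enumerate}
\item[(i)] $R_b=A_b$ for all $b\le B$;
\item[(ii)] $N_{bj}\ge(1-\delta)\ell$ for all $b\le B$ and $j\in A_b$;
\item[(iii)] $|\xi_j-\rho\ell|\le\delta\ell$ for all $j\in A_1$.
\end{enumerate}
For (i), use (\ref{eq:strong}) and $B\le m$. For (ii), the number of $j$ with $N_{bj}\ge(1-\delta)\ell$ is binomial, with mean at least $m^\delta$ for large $m$. By Chernoff's bound, it is below $k$ with probability at most $\exp(-m^\delta/8)$ for large $m$. For (iii), write $\xi_j=\rho N_{1j}+\sqrt{1-\gamma}\,\zeta_j$, where the $\zeta_j$ are standard normal and independent of $(N_{1j})_{j\in F}$. Then $\max_{j\in A_1}|\zeta_j|$ is bounded in probability. Combine this with (ii) and with $\Pp(\max_jN_{1j}>\ell)\to0$.

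(a) Equality of the FDR follows from Lemmas~\ref{lem:recipe} and~\ref{lem:merge}. Condition on $\xi$ and $(N_{1j})_{j\in F}$, and suppose (iii) holds. For $j\in A_1$ and $b\ge2$, the probability that $N_{bj}\ge(1-\delta)\ell$ is at most
\[
\exp\Big\{-\frac{(1-\gamma-2\delta)^2\ell^2}{2(1-\gamma)}\Big\}\le m^{-(1-\gamma)+4\delta}.
\]
The sum over the fewer than $kB$ pairs $(j,b)$ tends to zero. With (i) and (ii), this shows that row 1 is isolated with probability tending to one. By exchangeability and Markov's inequality, the fraction of isolated rows tends to one in probability. On (i), all rejected sets have size $k$ and lie in $F$, so (\ref{eq:merge}) merges all isolated rows.

(b) On the orthant where only $H_j$ is true, the FDR of a procedure is the expectation of its weight $w_j$. Completeness of the normal family on this orthant gives $\E[w_j(R'')\mid Z]=\E[w_j(R)\mid Z]$ for every $j$. The set $L=\{j\in F:\xi_j\ge(\rho-\delta)\ell\}$ is a function of $Z$, so by (i) and (iii),
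\[
\E\Big[\frac{|R''\setminus L|}{|R''|\vee1}\Big]
=\E\Big[\frac{|R\setminus L|}{|R|\vee1}\Big]\le\Pp(R\not\subseteq L)\to0.
\]
Hence $|R''|\le2|L|$ with probability tending to one. Finally, $\E|L|\le m^{1-(\rho-\delta)^2}\le m^{1-\gamma+2\delta}$, and Markov's inequality completes the proof.
\end{proof}

With an even split, therefore, the $k$ original discoveries can be extended to $m^{1/2+o(1)}$ without changing the FDR at any parameter.

\section{Discussion}

The strict improvements of \citet{gs} reuse error probability that a conditional method leaves unspent. For FDR there is a second source of improvement. Different runs on the same data can exchange discoveries, and the exchange can be balanced exactly unless there is a gatekeeper. An admissible procedure must therefore have a hypothesis, determined by the sufficient statistic, that it rejects whenever it rejects anything. Data splitting is inadmissible in Theorem~\ref{thm:split} because a selection based on part of the data can miss any given hypothesis.

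The results have limits. A gatekeeper does not by itself make a procedure admissible, and our improvements need not be admissible either. A procedure that is a function of $Z$, such as the polyhedral method without randomization, always has a gatekeeper. For such procedures we add only that, under completeness, every strict improvement must change the FDR. If a few signals are much stronger than the rest, they appear in nearly every run, and merging gains little. Finally, Theorem~\ref{thm:gain}(b) concerns methods with the same FDR function. An analysis of the full data can make more discoveries, although it need not retain those of the original split.

Lemma~\ref{lem:recipe} also covers other error rates, such as tail probabilities of the false discovery proportion. We do not have an analogue of Proposition~\ref{prop:table} for these.

\begin{thebibliography}{99}

\bibitem[Bai and Ramdas(2026)]{bai}
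Bai, T. and A. Ramdas (2026). A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821.

\bibitem[Benjamini and Hochberg(1995)]{bh}
Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Statist. Soc. B} 57, 289--300.

\bibitem[Cox(1975)]{cox}
Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62, 441--444.

\bibitem[Dai et~al.(2023)]{dai}
Dai, C., B. Lin, X. Xing and J. S. Liu (2023). False discovery rate control via data splitting. \emph{J. Am. Statist. Assoc.} 118, 2503--2520.

\bibitem[Fithian et~al.(2014)]{fithian}
Fithian, W., D. Sun and J. Taylor (2014). Optimal inference after model selection. arXiv:1410.2597.

\bibitem[Goeman(2026)]{goeman26}
Goeman, J. (2026). A uniform improvement of the Benjamini-Hochberg procedure via e-closure. arXiv:2606.01854.

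\bibitem[Goeman and Solari(2024)]{gs}
Goeman, J. J. and A. Solari (2024). On selection and conditioning in multiple testing and selective inference. \emph{Biometrika} 111, 393--416. arXiv:2207.13480.

\bibitem[Lee et~al.(2016)]{lee}
Lee, J. D., D. L. Sun, Y. Sun and J. E. Taylor (2016). Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44, 907--927.

\bibitem[Meinshausen et~al.(2009)]{meinshausen}
Meinshausen, N., L. Meier and P. B\"uhlmann (2009). P-values for high-dimensional regression. \emph{J. Am. Statist. Assoc.} 104, 1671--1681.

\bibitem[Metropolis et~al.(1953)]{metropolis}
Metropolis, N., A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller and E. Teller (1953). Equation of state calculations by fast computing machines. \emph{J. Chem. Phys.} 21, 1087--1092.

\bibitem[Ramdas(2026)]{ramdas26}
Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

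\bibitem[Ren and Barber(2024)]{ren}
Ren, Z. and R. F. Barber (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. \emph{J. R. Statist. Soc. B} 86, 122--154.

\bibitem[Sun and Wang(2026)]{sun}
Sun, L. and R. Wang (2026). Admissibility and complete classes for false discovery rate control with e-values. arXiv:2607.14380.

\bibitem[Tian and Taylor(2018)]{tian}
Tian, X. and J. Taylor (2018). Selective inference with a randomized response. \emph{Ann. Statist.} 46, 679--710.

\bibitem[Xu and Ramdas(2023)]{xuramdas}
Xu, Z. and A. Ramdas (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.

\bibitem[Xu et~al.(2025)]{xu}
Xu, Z., A. Solari, L. Fischer, R. de Heide, A. Ramdas and J. Goeman (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.

\end{thebibliography}
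\end{document}
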